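\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\vp}{\underline{p}}
\newcommand{\vq}{\underline{q}}
\newcommand{\vr}{\underline{r}}
\newcommand{\vv}{\underline{v}}
\newcommand{\KL}{\mathbf{I}}

\title{A Short Derivation of the UCB and DMED Index Equations\\ for Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the theorem of \citet{cowan2019} that the Kullback-Leibler upper confidence index of a Markovian decision process (MDP) is determined by two equations in two unknowns. The proof uses the inequality $\ln z\le z-1$ once and the intermediate value theorem once. It involves no Lagrange multiplier theorem, no duality, no differentiation, and no prior argument that an optimizer exists. It shows that the equations have exactly one solution in the prescribed range, and it identifies the unique optimizer. The same two steps prove the companion theorem, which reduces the MDP-DMED index to a single equation.
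\end{abstract}

\section{Introduction}

Each round of the MDP-UCB algorithm of \citet{burnetas1997} maximizes a linear function over a Kullback-Leibler (KL) ball, a problem with one variable for every state. The main result of \citet{cowan2019}, Theorem~\ref{thm:ucb} below, replaces this problem by two scalar equations. A companion result, Theorem~\ref{thm:dmed}, replaces the problem behind their Deterministic Minimum Empirical Divergence algorithm (MDP-DMED) by one. Their proofs start from an optimizer and work out its form. We instead follow an explicit path of probability vectors until it meets the constraint, and check in one line that the point reached is optimal. The equations then merely record the divergence, the total mass, or the mean of that point.

\subsection{Related Work}

Both optimization problems are older than their use in MDPs. They arise in empirical likelihood for a mean \citep{owen1988}, where the optimal weights are reciprocals of an affine function of the data; see also \citet[Section 2.9]{owen2001}. \citet{nilim2005} and \citet{vanparys2021} reduce linear optimization over a KL ball to one dimension by convex duality.

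The closest earlier work on the UCB problem is \citet{filippi2010}, who use a Lagrangian analysis to reduce it to finding the root of a convex decreasing function. The path in our Lemma~\ref{lem:path} is their family of candidate optimizers, with a different parameter.

For the DMED problem, \citet{honda2011} obtain the one-dimensional formula from the Kuhn-Tucker conditions. \citet{shekhar2026} extend it to higher dimensions and other divergences, treating the finitely supported case by Lagrangian duality. Closest to us in method is \citet[Lemma 18 and Appendix D]{garivier2022}, who prove the formula by matching a direct lower bound on the divergence with a distribution built from the maximizer of the dual function. Our Lemma~\ref{lem:ineq} is a form of their lower bound. The same argument is familiar from the theory of log-optimal portfolios \citep[Chapter 16]{cover2006}.

Thus neither the path nor the inequality is new. Our contribution is the observation that the two together already prove both theorems, so that the other steps of the earlier proofs can be dropped.

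\subsection{Paper Structure}

Section~\ref{sec:form} defines the two problems and the vectors that solve them. Section~\ref{sec:results} states the theorems, numbered as in \citet{cowan2019}. Section~\ref{sec:compare} compares our argument with earlier ones, and Section~\ref{sec:concl} concludes. The theorems are proved in Appendix~\ref{app:thms} from two lemmas, which are proved in Appendix~\ref{app:lemmas}. No proof relies on a cited result.

\section{Formulation}\label{sec:form}

Let $S$ be a finite state space, and let $\Theta$ be the set of probability vectors on $S$ with all entries positive. Fix $\vp\in\Theta$ and $\vv\in\mathbb{R}^{S}$. In the application, these are the estimated transition vector of an action and the estimated values of the states. For $\vq\in\Theta$ write
\[
\mu_q=\sum_x q_xv_x,\qquad \KL(\vp,\vq)=\sum_x p_x\ln\frac{p_x}{q_x}.
\]
Let $V=\max_x v_x$, and let $x^*$ be a state with $v_{x^*}=V$. Every $\vq\in\Theta$ has $\mu_q\le V$, and the inequality is strict unless $\vv$ is constant.

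\subsection{The Two Index Problems}

The quantities to be computed are
\begin{align*}
C(\vp,\vv,\delta)&=\sup\{\mu_q:\ \vq\in\Theta,\ \KL(\vp,\vq)\le\delta\},\\
D(\vp,\vv,\rho)&=\inf\{\KL(\vp,\vq):\ \vq\in\Theta,\ \mu_q\ge\rho\},
\end{align*}
with $\sup\emptyset=-\infty$ and $\inf\emptyset=\infty$. Suppose that at time $t$ an action with expected reward $R$ has been tried $T$ times in the current state. MDP-UCB gives it the index $R+C(\vp,\vv,(\ln t)/T)$. MDP-DMED compares $T$ with $(\ln t)/D(\vp,\vv,\rho)$, where $R+\rho$ is the estimated value of the best action.

\subsection{Tilted Transition Laws}

Call $\vr\in\Theta$ a \emph{tilt of slope $s$} if there is a constant $c$ such that $p_x/r_x=c-sv_x$ for all $x$. Multiplying by $r_x$ and summing gives $1=c-s\mu_r$. Hence every tilt satisfies
\begin{equation}\label{eq:tilt}
\frac{p_x}{r_x}=1+s(\mu_r-v_x)\qquad\text{for all }x\in S.
\end{equation}
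The vector $\vp$ is itself a tilt of slope $0$. When $\vv$ is not constant, a tilt determines its slope.

\section{Computing the Indices}\label{sec:results}

\subsection{MDP-UCB}

We begin by setting aside the degenerate cases.

\begin{theorem}\label{thm:ucb0}
If $\delta<0$, then $C(\vp,\vv,\delta)=-\infty$. If $\delta=0$, or if $\delta>0$ and $\vv$ is constant, then $C(\vp,\vv,\delta)=\mu_p$.
\end{theorem}

The proof is in Appendix~\ref{app:ucb0}. The main theorem covers all remaining cases. Its unknown $\mu$ is written $\mu_q^*$ in \citet{cowan2019}.

\begin{theorem}\label{thm:ucb}
Let $\delta>0$ and let $\vv$ be non-constant. Then the system
\begin{gather}
\sum_x p_x\ln\Bigl(1+\frac{v_x-\mu}{\lambda}\Bigr)=\delta,\label{eq:div}\\
\sum_x p_x\,\frac{\lambda}{\lambda+v_x-\mu}=1,\label{eq:mass}\\
\mu_p<\mu<V,\qquad \lambda<\mu-V\label{eq:range}
\end{gather}
has exactly one solution $(\mu,\lambda)$, and $C(\vp,\vv,\delta)=\mu$. The summands in Eq.~\eqref{eq:mass} are the entries of the unique maximizer.
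\end{theorem}

The proof is in Appendix~\ref{app:ucb}.

\subsection{MDP-DMED}

Again the degenerate cases come first.

\begin{theorem}\label{thm:dmed0}
If $\rho\le\mu_p$, then $D(\vp,\vv,\rho)=0$. If $\rho>V$, or if $\rho=V$ and $\vv$ is non-constant, then $D(\vp,\vv,\rho)=\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:dmed0}. In the remaining cases one equation suffices.

\begin{theorem}\label{thm:dmed}
Let $\vv$ be non-constant and let $\mu_p<\rho<V$. Then exactly one $\lambda$ satisfies
\begin{equation}\label{eq:dmed}
\sum_x p_x\,\frac{\rho-v_x}{1+(\rho-v_x)\lambda}=0,\qquad 0<\lambda<\frac{1}{V-\rho},
\end{equation}
and for this $\lambda$,
\[
D(\vp,\vv,\rho)=\sum_x p_x\ln\bigl(1+(\rho-v_x)\lambda\bigr).
\]
\end{theorem}

The proof is in Appendix~\ref{app:dmed}.

\section{Comparison of Proofs}\label{sec:compare}

We compare our proof of Theorem~\ref{thm:ucb} with the original one and with the two shortest other routes known to us. Those two were designed for more general settings: \citet{filippi2010} allow $\vp$ to have zero entries, and \citet{garivier2022} allow arbitrary distributions on $[0,1]$. We count only the steps that remain when $\vp\in\Theta$.

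\citet{cowan2019} obtain a maximizer by compactness and show by a perturbation lemma that its constraint is tight. They then apply the Lagrange multiplier theorem, solve for the multipliers in terms of the mean and variance of the maximizer, and appeal to convexity for sufficiency. These five steps are repeated, with a second perturbation lemma, for $D$. Here the one-line Lemma~\ref{lem:ineq} certifies optimality and uniqueness for both problems. Attainment and tightness need no separate proof, because the optimizer is constructed on the boundary of the constraint.

\citet{filippi2010} first use the optimality conditions of the Lagrangian to reach the equation $f(\nu)=\delta$, where
\[
f(\nu)=\sum_x p_x\ln(\nu-v_x)+\ln\sum_x\frac{p_x}{\nu-v_x},\qquad \nu>V.
\]
They then study $f$, whose two terms diverge in opposite directions at each end of its domain. Our proof does without the optimality conditions. Moreover, in the parameter $\tau=1/(\nu-V)$ one end of the path is just the point $\vp$, and the other is handled by keeping a single term of a positive sum. We need neither monotonicity nor convexity of $f$, even for uniqueness.

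The argument of \citet{garivier2022} also avoids the multiplier theorem, but it concerns $D$. For each $\rho$ it maximizes a concave function of $\lambda$, and uses the first-order condition to build an optimizer. To deduce Theorem~\ref{thm:ucb}, one must go on to invert $\rho\mapsto D(\vp,\vv,\rho)$, by showing that this function increases continuously and strictly from $0$ to $\infty$. That route nests one scalar problem inside another. Ours has a single scalar problem, for an explicit function, because every point of the path is already a normalized tilt.

\section{Conclusion and Future Work}\label{sec:concl}

The reductions for MDP-UCB and MDP-DMED follow from two facts. A tilt of positive slope solves both problems, at its own divergence and its own mean. Such tilts also realize every divergence in $(0,\infty)$ and every mean in $(\mu_p,V)$. The proof of the first fact does not depend on there being only one linear constraint, whereas the second uses a one-dimensional path. An equally short existence argument for several constraints would be of interest.

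\appendix

\section{Proofs of the Theorems of Section~\ref{sec:results}}\label{app:thms}

\subsection{Proof of Theorem~\ref{thm:ucb0}}\label{app:ucb0}

We are to evaluate $C$ when $\delta\le0$ or $\vv$ is constant.

\begin{proof}
Lemma~\ref{lem:ineq} with $\vr=\vp$ and $s=0$ gives $\KL(\vp,\vq)>0$ for $\vq\ne\vp$. So the feasible set is empty if $\delta<0$, and is $\{\vp\}$ if $\delta=0$. If $\delta>0$ and $\vv$ is constant, then $\vp$ is feasible and every $\vq$ has mean $\mu_p$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ucb}}\label{app:ucb}

We are to show that, for $\delta>0$ and non-constant $\vv$, the system \eqref{eq:div}--\eqref{eq:range} has exactly one solution, and that this solution has $\mu=C(\vp,\vv,\delta)$.

The idea is that the system describes a tilt of slope $-1/\lambda$. If $\vr$ and $(\mu,\lambda)$ are related by
\begin{equation}\label{eq:link}
\frac{p_x}{r_x}=1+\frac{v_x-\mu}{\lambda}=\frac{\lambda+v_x-\mu}{\lambda}\qquad\text{for all }x\in S,
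\end{equation}
then Eq.~\eqref{eq:div} reads $\KL(\vp,\vr)=\delta$ and Eq.~\eqref{eq:mass} reads $\sum_x r_x=1$. For $\lambda<0$, the condition $\lambda<\mu-V$ says exactly that all the ratios in Eq.~\eqref{eq:link} are positive.

\begin{proof}
\emph{A solution exists.} Lemma~\ref{lem:path} gives a tilt $\vr$ of slope $s>0$ with $\KL(\vp,\vr)=\delta$. Put $\mu=\mu_r<V$ and $\lambda=-1/s$. Then Eq.~\eqref{eq:tilt} becomes Eq.~\eqref{eq:link}, so Eqs.~\eqref{eq:div} and \eqref{eq:mass} hold and $\lambda<\mu-V$. Since $\delta>0$, we have $\vp\ne\vr$. Lemma~\ref{lem:ineq} with $\vq=\vp$ gives $-\delta>s(\mu_p-\mu)$, and so $\mu_p<\mu$.

\emph{Every solution is optimal.} Let $(\mu,\lambda)$ be any solution, and define $\vr$ by Eq.~\eqref{eq:link}. By \eqref{eq:range}, $\lambda<0$ and all $r_x$ are positive. By Eq.~\eqref{eq:mass}, $\vr\in\Theta$. Thus $\vr$ is a tilt of slope $s=-1/\lambda>0$, and comparing Eq.~\eqref{eq:link} with Eq.~\eqref{eq:tilt} shows that $\mu_r=\mu$. By Eq.~\eqref{eq:div}, $\KL(\vp,\vr)=\delta$, so $\vr$ is feasible. For every other feasible $\vq$, Lemma~\ref{lem:ineq} gives
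\[
s(\mu_q-\mu)<\KL(\vp,\vq)-\delta\le0 .
\]
Hence $C(\vp,\vv,\delta)=\mu$, and $\vr$ is the only maximizer. The mean and slope of this maximizer determine $(\mu,\lambda)$, so the solution is unique.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dmed0}}\label{app:dmed0}

We are to evaluate $D$ when $\rho$ lies outside $(\mu_p,V)$.

\begin{proof}
If $\rho\le\mu_p$, then $\vp$ is feasible and has divergence $0$, which is the least possible by Lemma~\ref{lem:ineq} with $\vr=\vp$. In the other two cases every $\vq\in\Theta$ has $\mu_q<\rho$, so the feasible set is empty.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dmed}}\label{app:dmed}

We are to show that, for $\mu_p<\rho<V$, exactly one $\lambda$ satisfies \eqref{eq:dmed}, and that it gives the stated value of $D$. This time the equation describes a tilt of slope $\lambda$ and mean $\rho$. Indeed, with
\begin{equation}\label{eq:link2}
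r_x=\frac{p_x}{1+(\rho-v_x)\lambda},
\end{equation}
it reads $\sum_x r_x(\rho-v_x)=0$. For $\lambda>0$, the condition $\lambda<1/(V-\rho)$ says exactly that all the denominators in Eq.~\eqref{eq:link2} are positive.

\begin{proof}
\emph{A solution exists.} Lemma~\ref{lem:path} gives a tilt $\vr$ of slope $\lambda>0$ with $\mu_r=\rho$. By Eq.~\eqref{eq:tilt} it has the form \eqref{eq:link2}, so $\lambda$ satisfies \eqref{eq:dmed}.

\emph{Every solution is optimal.} Let $\lambda$ satisfy \eqref{eq:dmed}, and define the positive vector $\vr$ by Eq.~\eqref{eq:link2}. Then
\[
1=\sum_x p_x=\sum_x r_x+\lambda\sum_x r_x(\rho-v_x)=\sum_x r_x .
\]
So $\vr$ is a tilt of slope $\lambda$ with $\mu_r=\rho$, and in particular it is feasible. For every other feasible $\vq$, Lemma~\ref{lem:ineq} gives
\[
\KL(\vp,\vq)-\KL(\vp,\vr)>\lambda(\mu_q-\rho)\ge0 .
\]
Hence $D(\vp,\vv,\rho)=\KL(\vp,\vr)$, which is the stated formula. Finally, $\lambda$ is unique because it is the slope of the only minimizer.
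\end{proof}

\section{KL Divergence Lemmas}\label{app:lemmas}

The first lemma compares a tilt with any other probability vector. The second supplies the tilts that we need.

\begin{lemma}\label{lem:ineq}
If $\vr$ is a tilt of slope $s$, then every $\vq\in\Theta$ other than $\vr$ satisfies
\[
\KL(\vp,\vq)-\KL(\vp,\vr)>s(\mu_q-\mu_r).
\]
\end{lemma}

\begin{proof}
We have $\ln z\le z-1$, with equality only at $z=1$. Together with Eq.~\eqref{eq:tilt}, this gives
\[
\KL(\vp,\vr)-\KL(\vp,\vq)=\sum_x p_x\ln\frac{q_x}{r_x}<\sum_x q_x\frac{p_x}{r_x}-1=s(\mu_r-\mu_q).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:path}
Let $\vv$ be non-constant. As $\vr$ ranges over the tilts of positive slope, $\KL(\vp,\vr)$ takes every value in $(0,\infty)$, and $\mu_r$ takes every value in $(\mu_p,V)$.
\end{lemma}

\begin{proof}
For $\tau\ge0$ put
\[
r_x(\tau)=\frac{1}{Z(\tau)}\cdot\frac{p_x}{1+\tau(V-v_x)},\qquad Z(\tau)=\sum_y\frac{p_y}{1+\tau(V-v_y)}.
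\]
This is a continuous path in $\Theta$ with $\vr(0)=\vp$, so its divergence starts at $0$ and its mean at $\mu_p$. For $\tau>0$, the vector $\vr(\tau)$ is a tilt of slope $\tau Z(\tau)>0$.

The term $y=x^*$ shows that $Z(\tau)\ge p_{x^*}>0$. Therefore, as $\tau\to\infty$, we have $r_x(\tau)\to0$ at every state with $v_x<V$, and so the mean tends to $V$. There is at least one such state, and its term $p_x\ln(p_x/r_x(\tau))$ tends to $\infty$, while the term of any state $y$ is at least $p_y\ln p_y$. So the divergence tends to $\infty$. Both claims now follow from the intermediate value theorem.
\end{proof}

\end{document}
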